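# Sample Means Outside the Convex Core

Claude

*Autonomous unpublished manuscript*

**Abstract**—The maximum-likelihood estimate (MLE) in the extension of a full exponential family on $\mathbb R^d$ exists exactly when the sample mean lies in the convex core. This paper asks how large the probability $\varepsilon_n$ of the opposite event can be, for $n$ independent observations from a member of the family. Without regularity conditions, $\sum_n\varepsilon_n/n\le(d+1)/3$, and the least upper bound of this sum is found for every $d$. For a single $n>d/2$, the largest $\varepsilon_n$ is $0$ if $d\le2$ and $(1-1/n)^{n-1}$ if $d=3,4$; for general $d$, the infimum of $1-\varepsilon_n$ lies between $4^{-d}$ and $2e^{-d/(2e)}$. The main tool is a structure theorem: almost surely, a sample of size $n>d/2$ has a largest subsample from which the MLE exists, and this subsample omits fewer than $d/2$ observations. Consequently, the ordinary MLE exists almost surely for $n>d/2$ whenever hyperplanes are null sets. In any family, adjoining members with at most $d/2$ extra point masses, ranked above densities, makes the MLE exist almost surely for all $n$.

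**Index Terms**—Convex core, exponential family, maximum likelihood (ML), moment curve, random convex hull, upper bound theorem.

## I. INTRODUCTION

For a finite Borel measure $\mu$ on $\mathbb R^d$, the *convex core* $\operatorname{cc}(\mu)$ consists of the points common to all convex Borel sets that carry $\mu$. Given a probability measure (PM) $Q$ on $\mathbb R^d$ and independent observations $X_1,X_2,\dots$ with distribution $Q$, let
$$\varepsilon_n(Q)=\Pr\left\{\frac{X_1+\dots+X_n}{n}\notin\operatorname{cc}(Q)\right\}.$$

### A. Failure Probabilities

Csiszár and Matúš [7] enlarged an exponential family $\mathcal E$ to its *extension* $\operatorname{ext}(\mathcal E)$, which has one component for each nonempty face of the convex core. For $Q\in\mathcal E$, the number $\varepsilon_n(Q)$ is the probability that no MLE exists even in the extension, see Proposition 1. We call it the *failure probability*.

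It vanishes for finitely supported families. However, [7] exhibits two ways in which it can be positive. For a continuous measure on the moment curve, failure is certain when $n\le d/2$ [7, Section VIII-B]. For a measure on the surface of a cone in $\mathbb R^3$ with an atom at the apex, failure is possible at every sample size [7, Example 2]. How much worse than these examples can an exponential family be?

Summed over the sample sizes with harmonic weights, the question has an exact answer. For integers $r\ge0$ put
$$\kappa(r)=\begin{cases}\lfloor r/3\rfloor+\frac12,&r=5,8,11,\dots\\ \lfloor r/3\rfloor,&\text{otherwise.}\end{cases}$$

**Theorem 1:** For each $d\ge1$, with $Q$ ranging over all PMs on $\mathbb R^d$,
$$\sup_Q\ \sum_{n=1}^\infty\frac{\varepsilon_n(Q)}{n}=\kappa(d+1)\le\frac{d+1}{3}.$$
The supremum is the same over the PMs with bounded support.

Thus, for every $Q$ and $N>1$, some $n\le N$ has $\varepsilon_n(Q)\le(d+1)/(3\ln N)$. This $n$ cannot be chosen independently of $Q$. By Theorem 3, the worst failure probability at a fixed $n$ exceeds $1/e$ for every $d\ge3$, and approaches $1$ exponentially fast as $d$ grows.

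*Remark 1:* For the MLE in $\mathcal E$ itself there is no such bound. Already for the Bernoulli distribution with mean $p$, the corresponding sum is at least $\sum_n(1-p)^n/n=\ln(1/p)$.

The geometric fact behind Theorem 1 is that a failure is caused by a uniquely determined set of *stray* observations. The other observations have their mean in the relative interior of a face of the convex core. As the sample grows, $j$ observations can cease to be stray only if the dimension of this face grows by at least $2j+1$.

### B. Structure of the Paper

Section II relates the convex core to ML estimation. Section III treats the convex hull of an infinite sample. The structure theorem on stray observations, Theorem 2, is in Section IV. Section V derives the upper bound of Theorem 1 and the bounds for a fixed sample size. In Section VI, the extension is enlarged so that an MLE exists with probability one.

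The examples of Section VII establish the sharpness assertions. Other sample spaces and other notions of MLE are discussed in Section VIII. The results quoted from the literature are stated in the Appendix, as (A1)–(A6).

### C. Previous Results

The criterion for existence of the ordinary MLE is due to Barndorff-Nielsen [1, Theorem 9.13]; see also Miao and Hahn [15]. Barndorff-Nielsen asked for a natural enlargement of the family in which the MLE exists with probability one, and gave one for finite supports [1, pp. 154–155]. Brown [4] treated countable supports under further conditions.

General completions were constructed by Geyer [11] and in [7]. Geyer's likelihood always attains its supremum, but his densities may take the value $+\infty$, see Eck and Geyer [9]. The generalized MLE of [7], [8] requires a bounded likelihood. These works determine what happens for a given sample mean.

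As for probabilities, $\varepsilon_n(Q)\to0$ for each fixed $Q$ by [6, Lemma 9]. Crain [5] obtained almost sure existence of the ordinary MLE under the Haar condition. Bogdan and Bogdan [2] characterized existence for continuous statistics on an interval. Bogdan, Bosy, and Skalski [3] found sample size thresholds for several finitely supported families, where $\varepsilon_n=0$ and the issue is existence in $\mathcal E$. For moment statistics, the relevant geometry is classical [12]. We know of no earlier bound on $\varepsilon_n$ valid for all families of a given dimension.

Two proof ideas are borrowed. Deleting a random observation is the device of Efron's identity [10] and of backwards analysis [17]. The inequality for dimensions comes from McMullen's upper bound theorem [14], of which Wagner and Welzl [18] gave a different probabilistic analog.

## II. ML ESTIMATES IN THE EXTENSION

Let $\mu$ be a nonzero finite Borel measure on $\mathbb R^d$, let $C=\operatorname{cc}(\mu)$, and let $\mu^B$ denote the restriction of $\mu$ to $B$. A *flat* is an affine subspace. A *positive combination* is a convex combination with all weights positive.

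The empty set is counted as a face, of dimension $-1$. We use freely the following facts about a convex set [16, Sections 6, 11, and 18]:

- The relative interiors of its nonempty faces partition it.
- A face is the intersection of the set with the affine hull of that face.
- A face that meets the relative interior of a convex subset contains that subset.
- A nonempty proper face lies in a proper exposed face.

For a nonempty face $F$ of $C$, write
$$\Lambda_F(\vartheta)=\ln\int_{\operatorname{cl}(F)}e^{\langle\vartheta,x\rangle}\mu(dx).$$
When this is finite, $Q_{F,\vartheta}$ is the PM with $\mu$-density $e^{\langle\vartheta,x\rangle-\Lambda_F(\vartheta)}$ on $\operatorname{cl}(F)$ and $0$ elsewhere. These PMs form the family $\mathcal E^F$. The full exponential family based on $\mu$ is $\mathcal E=\mathcal E^C$, and $\operatorname{ext}(\mathcal E)$ is the union of all $\mathcal E^F$.

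As in [7, Section VI], the normalized log-likelihood of a sample with mean $a$ is
$$\ell_a(F,\vartheta)=\langle\vartheta,a\rangle-\Lambda_F(\vartheta)\quad\text{if }a\in\operatorname{cl}(F),$$
and $-\infty$ otherwise. An MLE in $\operatorname{ext}(\mathcal E)$ is a PM at which $\ell_a$ attains a finite maximum. The next fact is implicit in [7].

**Proposition 1:** An MLE in $\operatorname{ext}(\mathcal E)$ exists if and only if $a\in C$. It is then unique.

*Proof:* If $(F,\vartheta)$ is a maximizer, then $a\in\operatorname{ri}(F)$ by (A2) and (A4).

Conversely, let $a\in\operatorname{ri}(F)$. By (A2) and (A4), $\ell_a(F,\cdot)$ attains its maximum. By the equality condition in Hölder's inequality, all its maximizers give the same PM. Any other face $G$ with $a\in\operatorname{cl}(G)$ contains $a$, hence contains $F$. By (A2), $\operatorname{cl}(G)\setminus\operatorname{cl}(F)$ has positive measure. Thus $\ell_a(G,\vartheta)<\ell_a(F,\vartheta)$ whenever $\Lambda_G(\vartheta)$ is finite. □

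For any flat $M$, the definition of the convex core gives $\operatorname{cc}(\mu^M)\subseteq C\cap M$. Hence, by (A1),
$$\mu\bigl(M\setminus\operatorname{cl}(C\cap M)\bigr)=0.\tag{1}$$

From now on, $X_1,X_2,\dots$ are independent with distribution $Q\in\mathcal E$. Then $Q$ is equivalent to $\mu$ and $\operatorname{cc}(Q)=C$. Every PM $Q$ arises in this way, with $\mu=Q$. By (A2), $C$ and its faces are Borel sets.

## III. AUXILIARY RESULTS

For a finite index set $S$, write $X_S$ for the points $X_i$, $i\in S$, and $\bar X_S$ for their mean. Let
$$K=\operatorname{conv}\{X_1,X_2,\dots\}.$$

**Lemma 1:** The following hold almost surely (a.s.).

i) $C\subseteq\operatorname{conv}\{X_i:i>m\}$ for every $m\ge0$.

ii) For every face $F$ of $C$ and finite $S$, if a positive combination of $X_S$ lies in $\operatorname{aff}(F)$, then $X_S\subseteq\operatorname{cl}(F)$. In particular, $K\cap\operatorname{cl}(F)$ is a face of $K$.

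*Proof:* By (A2), it suffices to consider one nonempty face $F$ at a time.

i) The observations in $\operatorname{cl}(F)$ with index above $m$ a.s. visit every open set of positive $\mu^{\operatorname{cl}(F)}$-measure. By (A1) and (A2), their convex hull has closure $\operatorname{cl}(F)$. It therefore contains $\operatorname{ri}(F)$.

ii) Fix faces $C=F_0\supset\dots\supset F_m=F$ with $F_l=F_{l-1}\cap H_l$, where $H_l$ is a supporting hyperplane of $F_{l-1}$. Put $M_0=\mathbb R^d$ and $M_l=H_1\cap\dots\cap H_l$, so that $C\cap M_l=F_l$. By (1), a.s. each observation in $M_l$ lies in $\operatorname{cl}(F_l)$.

If $X_S\subseteq M_{l-1}$, then $X_S$ lies in $\operatorname{cl}(F_{l-1})$, hence on one side of $H_l$. As a positive combination of $X_S$ belongs to $\operatorname{aff}(F)\subseteq H_l$, it follows that $X_S\subseteq M_l$. Induction on $l$ proves the claim. □

The next lemma says that the Radon points of the sample belong to the convex core.

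**Lemma 2:** A.s., if $S$ and $T$ are disjoint finite sets and $z$ is a positive combination both of $X_S$ and of $X_T$, then $z\in C$.

*Proof:* Decompose $Q=\sum_LQ_L$ over a countable family of flats, where $Q_L$ is carried by $L$ and vanishes on its proper subflats. To do so, remove first the atoms, then the restrictions to lines of positive remaining measure, and so on. At stage $k$, distinct $k$-dimensional flats meet in null sets of the remaining measure, so only countably many are removed.

The observations can be generated independently by drawing a flat $L_i$ with probabilities $Q_L(L)$, and then $X_i$ from the normalized $Q_{L_i}$. For finite $B$ and $i\notin B$, the flat $\operatorname{aff}(X_B)$ is independent of $(L_i,X_i)$. Hence, a.s.,
$$X_i\in\operatorname{aff}(X_B)\quad\text{implies}\quad L_i\subseteq\operatorname{aff}(X_B).\tag{2}$$

Let $M=\operatorname{aff}(X_{S\cup T})$. The two representations of $z$ express each $X_i$, $i\in S\cup T$, as an affine combination of the others. By (2), $M$ is the affine hull of the union of these $L_i$. Thus $M$ belongs to a fixed countable family of flats, and (1) gives $X_{S\cup T}\subseteq\operatorname{cl}(C\cap M)$ a.s.

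The point $z$ is a positive combination of $X_{S\cup T}$, and these points span $M$. Therefore $z\in\operatorname{ri}(\operatorname{cl}(C\cap M))\subseteq C$. □

In what follows, the null sets of Lemmas 1 and 2 are discarded.

**Lemma 3:** Let a positive combination $z$ of $X_S$ lie in $\operatorname{ri}(F)$, for a face $F$ of $C$. Then $X_S\subseteq\operatorname{cl}(F)$. Moreover, $\bar X_T\in\operatorname{ri}(F)$ for every finite $T\supseteq S$ with $X_T\subseteq\operatorname{cl}(F)$.

*Proof:* The first claim follows from Lemma 1 ii). For small $t>0$, we have $\bar X_T=tz+(1-t)w$ with $w\in\operatorname{conv}(X_T)\subseteq\operatorname{cl}(F)$. Such a point is in $\operatorname{ri}(F)$ [16, Theorem 6.1]. □

Call a finite index set $S$ *admissible* if it is empty or $\bar X_S\in C$. By Lemma 3, it suffices that some positive combination of $X_S$ lies in $C$.

**Lemma 4:** The union of two admissible sets is admissible.

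*Proof:* If both are nonempty, the midpoint of their means lies in $C$ and is a positive combination indexed by the union. □

## IV. STRAY OBSERVATIONS

By Lemma 4, each finite $S$ has a largest admissible subset $A(S)$. Let $F(S)$ be the face of $C$ whose relative interior contains $\bar X_{A(S)}$, with $F(S)=\emptyset$ if $A(S)$ is empty. The observations indexed by
$$J(S)=S\setminus A(S)$$
are called *stray* in $S$. For nonempty $S$, the MLE in $\operatorname{ext}(\mathcal E)$ from $X_S$ exists if and only if $J(S)=\emptyset$.

**Theorem 2:** A.s., the following hold for every finite $S$.

i) $A(S)=\{i\in S:X_i\in\operatorname{cl}(F(S))\}$. Both $A(S)$ and $F(S)$ increase with $S$.

ii) The flat spanned by $F(S)$ and $X_{J(S)}$ has dimension $\dim F(S)+|J(S)|$, and it meets $C$ exactly in $F(S)$.

iii) If the closure of a face $F\supseteq F(S)$ of $C$ contains $j\ge1$ observations that are stray in $S$, then
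$$\dim F-\dim F(S)\ge2j+1.\tag{3}$$

*Proof:* The description of $A(S)$ follows from Lemma 3 and maximality. If $S\subseteq T$, then clearly $A(S)\subseteq A(T)$. When $A(S)$ is nonempty, its mean lies in $C\cap\operatorname{cl}(F(T))=F(T)$, whence $F(S)\subseteq F(T)$. This proves i).

Let $S\ne\emptyset$, and abbreviate $A=A(S)$, $J=J(S)$, $G=F(S)$. Let $u_i=1/|S|$ for $i\in S$ and $u_i=0$ otherwise. We claim that every finite convex combination $\bar X_S=\sum_iw_iX_i$ satisfies
$$w_i=u_i\quad\text{whenever }X_i\notin\operatorname{cl}(G).\tag{4}$$

Suppose $w\ne u$, and put $U=\{i:u_i>w_i\}\subseteq S$ and $W=\{i:u_i<w_i\}$. The positive and negative parts of $u-w$, normalized, represent one point $z$ as a positive combination of $X_U$ and of $X_W$. By Lemma 2, $z\in C$. Hence $U$ is admissible, $U\subseteq A$, and $X_U\subseteq\operatorname{cl}(G)$. Then $z\in\operatorname{cl}(G)$, and Lemma 1 ii) gives $X_W\subseteq\operatorname{cl}(G)$. This proves (4).

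Let $\Phi(S)$ be the face of $K$ with $\bar X_S$ in its relative interior. Then
$$\{i\ge1:X_i\in\Phi(S)\}=J\cup\{i\ge1:X_i\in\operatorname{cl}(G)\}.\tag{5}$$
Indeed, each $X_i\in\Phi(S)$ has positive weight in some representation of $\bar X_S$, so (4) gives one inclusion. For the other, $\Phi(S)$ contains $X_S$. If $A\ne\emptyset$, it contains $\bar X_A\in\operatorname{ri}(G)$. Since $G\subseteq K$ by Lemma 1 i), this is a relative interior point of $K\cap\operatorname{cl}(G)$. Hence $\Phi(S)\supseteq K\cap\operatorname{cl}(G)$.

To prove ii), take $z\in C\cap\operatorname{aff}(G\cup X_J)$. Then $z\in K\cap\operatorname{aff}(\Phi(S))=\Phi(S)$. By Lemma 1 i), $z$ is a positive combination of observations with indices outside $S$. These lie in $\Phi(S)$, hence in $\operatorname{cl}(G)$ by (5). Thus $z\in C\cap\operatorname{cl}(G)=G$.

If the dimension formula failed, some nontrivial combination $\sum_{i\in J}c_i(1,X_i)$ would lie in the linear span of $\{1\}\times G$. For small $t>0$, the vector
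$$\sum_{i\in A}u_i(1,X_i)-t\sum_{i\in J}c_i(1,X_i)$$
is then zero if $G=\emptyset$. Otherwise it lies in the cone generated by $\{1\}\times G$, because $\bar X_A\in\operatorname{ri}(G)$. By Lemma 1, points of $G$ are convex combinations of observations in $\operatorname{cl}(G)$. We obtain a representation of $\bar X_S$ with weights $u_i+tc_i$ on $J$, contrary to (4).

It remains to prove iii). Fix faces $G\subseteq F$ of $C$ and integers $a\ge0$, $j\ge1$ with
$$\dim F-\dim G\le2j.$$
Let $I=\{1,\dots,a\}$. For a $j$-element set $B$ disjoint from $I$, consider the event
$$\Omega_B=\{F(I\cup B)=G,\ J(I\cup B)=B,\ X_B\subseteq\operatorname{cl}(F)\}.$$
Its probability $p$ does not depend on $B$. If some $S$ violates iii), deleting its stray observations outside $\operatorname{cl}(F)$ produces such an event, up to relabeling. As there are only countably many choices, it suffices to show $p=0$.

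By Lemma 1, there are finitely many observations in $\operatorname{cl}(G)$ that span $\operatorname{aff}(G)$. Let $\Pi$ be the convex hull of these and of those $X_i$, $a<i\le a+N$, that lie in $\operatorname{cl}(F)$. Then $\Psi=\Pi\cap\operatorname{cl}(G)$ is a face of the polytope $\Pi$, of dimension $\dim G$.

Suppose $B\subseteq\{a+1,\dots,a+N\}$ and $\Omega_B$ occurs. Then $\Phi(I\cup B)\cap\Pi$ is a face of $\Pi$ strictly containing $\Psi$. By (5), the observations in this face outside $\operatorname{cl}(G)$ are exactly those indexed by $B$. Different sets $B$ therefore give different faces.

By (A5), the faces containing $\Psi$ form the face lattice of a polytope of dimension
$$\dim\Pi-\dim G-1\le2j-1.$$
That polytope has at most $N$ vertices. Indeed, the minimal faces strictly containing $\Psi$ intersect pairwise in $\Psi$, and each has a vertex outside $\Psi$. By (A6), at most $cN^{j-1}$ of the events $\Omega_B$ occur, with $c$ depending only on $j$. Taking expectations,
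$$p\binom Nj\le cN^{j-1}.$$
Letting $N\to\infty$ gives $p=0$. □

Throughout the rest of the paper, $k=\lfloor(d-1)/2\rfloor$.

**Corollary 1:** A.s., $|J(S)|\le d/2$ for every finite $S$. If $|S|>d/2$, then $A(S)\ne\emptyset$ and $|J(S)|\le k$.

*Proof:* Apply (3) with $F=C$. Here $\dim F(S)\ge-1$ always, and $\dim F(S)\ge0$ when $A(S)\ne\emptyset$. □

**Corollary 2:** If $C$ is relatively open, in particular if $\mu$ vanishes on hyperplanes, then the MLE in $\mathcal E$ exists a.s. for every $n>d/2$. Otherwise, it fails to exist with positive probability for every $n$.

*Proof:* If $C$ is relatively open, its only nonempty face is $C$. For $|S|>d/2$, Corollary 1 gives $F(S)=C$. Then $A(S)=S$ and $\bar X_S\in\operatorname{ri}(C)$, so (A4) applies.

If $C$ has a nonempty proper face $F$, then $\mu(\operatorname{cl}(F))>0$ by (A2). Thus some hyperplane has positive measure, and with positive probability the whole sample lies in $\operatorname{cl}(F)$, which misses $\operatorname{ri}(C)$. □

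Among the families whose MLE exists a.s. at some sample size, none therefore needs more observations than the continuous moment families of [7, Section VIII-B].

An MLE can exist at one sample size and disappear at the next. Call a maximal interval of sample sizes at which no MLE in $\operatorname{ext}(\mathcal E)$ exists a *run of failures*.

**Corollary 3:** Let $\rho$ be the number of runs of failures, and $\sigma$ the number of observations that are stray in $\{1,\dots,n\}$ for some $n$. Then $2\sigma+\rho\le d+1$ a.s. In particular, $\rho\le(d+1)/3$.

*Proof:* The numbers $r_n=\dim F(\{1,\dots,n\})+1$ are nondecreasing, with $r_0=0$. An observation that ceases to be stray never becomes stray again, so $\rho\le\sigma$.

If $j\ge1$ observations cease to be stray at step $n$, then $r_n-r_{n-1}\ge2j+1$ by (3). Every completed run ends with such a step. If $j\ge1$ observations are still stray at time $N$, then $d+1-r_N\ge2j+1$. Add these inequalities up to time $N$ and let $N\to\infty$. □

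## V. BOUNDS ON FAILURE PROBABILITIES

*Proof of Theorem 1:* The upper bound is proved here. Example 2 shows that it is approached by PMs with bounded support.

Let $h_j=1+\frac12+\dots+\frac1j$ and $h_0=0$. The function $\kappa$ is nondecreasing, and
$$\kappa(r+2j+1)\ge\kappa(r)+h_j,\qquad r\ge0,\ j\ge1.\tag{6}$$
For $j=1,2$, this is checked on the residues of $r$ modulo $3$. For $j\ge3$, iterate the case $j=1$ and use $\lfloor(2j+1)/3\rfloor\ge h_j$.

Define
$$V(S)=\kappa\bigl(\dim F(S)+1\bigr)+h_{|J(S)|}.$$
Then $V(\emptyset)=0$. By (6) and (3) with $F=C$, we have $V(S)\le\kappa(d+1)$. Consider the effect of deleting an index $i$ from $S$.

If $i\in J(S)$, the largest admissible subset does not change. Hence
$$V(S)-V(S\setminus\{i\})=1/|J(S)|.$$

If $i\in A(S)$, then $J(S\setminus\{i\})=J(S)\cup J'$ for some $J'\subseteq A(S)$. The points $X_{J'}$ lie in $\operatorname{cl}(F(S))$. When $J'\neq\emptyset$, apply (3) to the set $S\setminus\{i\}$ and the face $F(S)$. By (6), the first term of $V$ decreases by at least $h_{|J'|}$; by monotonicity, this is true also when $J'=\emptyset$. The second term increases by $h_{|J(S)|+|J'|}-h_{|J(S)|}\le h_{|J'|}$. Thus $V(S\setminus\{i\})\le V(S)$.

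Adding over $i$,
$$\sum_{i\in S}\bigl[V(S)-V(S\setminus\{i\})\bigr]\ge\mathbf 1\{J(S)\ne\emptyset\}.$$
Let $v_n$ be the expectation of $V(S)$ for $|S|=n$. Taking expectations gives $n(v_n-v_{n-1})\ge\varepsilon_n(Q)$. Consequently,
$$\sum_{n=1}^N\frac{\varepsilon_n(Q)}n\le v_N\le\kappa(d+1).\qquad\square$$

For a fixed sample size, let $\varepsilon_n^*(d)$ be the supremum of $\varepsilon_n(Q)$ over the PMs on $\mathbb R^d$. The moment curve gives $\varepsilon_n^*(d)=1$ for $n\le d/2$.

**Theorem 3:** Let $n>d/2$.

i) If $d\le2$, then $\varepsilon_n^*(d)=0$.

ii) If $d=3$ or $d=4$, then $\varepsilon_n^*(d)=(1-1/n)^{n-1}$, and the supremum is attained.

iii) For every $d$,
$$4^{-d}\le1-\varepsilon_n^*(d)\le2e^{-d/(2e)}.$$

*Proof:* Part i) is Corollary 1 with $k=0$. The attainment in ii) and the right-hand inequality in iii) are shown in Example 1.

Let $d\in\{3,4\}$, and suppose $S=\{1,\dots,n\}$ is not admissible. By Corollary 1, exactly one observation is stray. It is outside $C$, since otherwise it would form an admissible singleton. By (3), $\dim F(S)\le1$.

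Every observation $X_i\in\operatorname{cl}(F(S))$ belongs to $C$. Otherwise it would be stray in $\{i\}$, and (3) for this singleton would give $\dim F(S)\ge2$. Hence exactly one of the $n$ observations is outside $C$. With $p=1-Q(C)$,
$$\varepsilon_n(Q)\le np(1-p)^{n-1}\le(1-1/n)^{n-1}.$$

For the left-hand inequality in iii), we may now assume $d\ge5$. Write $s_m=1-\varepsilon_m(Q)$.

Suppose first that $d/2<n\le d$. Then $\{1,\dots,d\}$ a.s. has an admissible subset of size between $n/2$ and $n$. To see this, choose disjoint nonempty admissible sets successively. While their union has size below $n/2$, at least $\lfloor d/2\rfloor+1$ indices remain. By Corollary 1, another set can then be chosen, of size at most $\lfloor d/2\rfloor+1\le n$. If a chosen set has size at least $n/2$, it is the required one. Otherwise, take the first union of size at least $n/2$.

It follows that $\sum_{n/2\le m\le n}\binom dm s_m\ge1$. Thus $s_m\ge2^{-d}$ for some $m$ in this range. Cover $\{1,\dots,n\}$ by two $m$-element sets. Given the observations in their intersection, the events that they are admissible are independent and have equal conditional probabilities. Lemma 4 and Jensen's inequality give $s_n\ge s_m^2\ge4^{-d}$.

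Suppose next that $n\ge d+1$. Let $T=\{1,\dots,2n\}$ and $F=F(T)$, which is nonempty. Select indices from $A(T)$ one at a time, so that the smallest face of $\operatorname{cl}(F)$ containing the selected points grows strictly. No proper face of $\operatorname{cl}(F)$ contains all of $X_{A(T)}$. The procedure therefore ends with a set $B$ of size $b\le\dim F+1$ such that $\bar X_B\in\operatorname{ri}(F)$. With $j=|J(T)|$, inequality (3) gives $b+j\le d+1$.

By Lemma 3, a subset of $T$ that contains $B$ and avoids $J(T)$ is admissible. Choose an $n$-element subset of $T$ uniformly, independently of the sample. It is admissible with probability $s_n$. Given the sample, it contains $B$ and avoids $J(T)$ with probability
$$\frac{(n)_b(n)_j}{(2n)_{b+j}}\ge\prod_{i=0}^{d}\frac{n-i}{2n-i}\ge\binom{2d+2}{d+1}^{-1}\ge4^{-d},$$
where $(n)_b$ is the falling factorial. The second inequality holds because each factor is nondecreasing in $n$. The last holds because $4^{-m}\binom{2m}{m}$ decreases in $m$ and is below $1/4$ at $m=5$. □

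*Remark 2:* For $d\ge5$ and $n>d/2$, the exact value of $\varepsilon_n^*(d)$ is not determined here. Part iii) shows that $-\ln(1-\varepsilon_n^*(d))$ is of order $d$, uniformly in $n>d/2$, but leaves the constant open.

## VI. ML ESTIMATES WITH PROBABILITY ONE

In the examples of Section VII, the likelihood on $\mathcal E$ is unbounded whenever failure occurs, see Section VIII. No enlargement by finite $\mu$-densities can then supply a maximizer. Theorem 2 indicates what to add instead.

Call a pair $(G,Y)$ *pyramidal* if $G$ is a face of $C$, $Y\subset\mathbb R^d$ has at most $d/2$ points, $G\cup Y\ne\emptyset$, and
$$\dim\operatorname{aff}(G\cup Y)=\dim G+|Y|,\qquad C\cap\operatorname{aff}(G\cup Y)=G.$$
Let $\operatorname{ext}^+(\mathcal E)$ be the union, over these pairs, of the exponential families based on $\mu^{\operatorname{cl}(G)}+\sum_{y\in Y}\delta_y$. By the dimension condition, its members are the mixtures
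$$P=w_0R+\sum_{y\in Y}w_y\delta_y,\qquad R\in\mathcal E^G,\tag{7}$$
with positive weights; the first term is absent if $G=\emptyset$. The set $Y$ misses $C$, while all atoms of $\mu$ lie in $C$. Hence the members dominated by $\mu$ are exactly those of $\operatorname{ext}(\mathcal E)$.

The likelihood of (7) is the product over the sample of the factors $w_{X_i}$ for $X_i\in Y$ and $w_0\frac{dR}{d\mu}(X_i)$ for $X_i\notin Y$. In the spirit of Kiefer and Wolfowitz [13], a point mass is ranked above any density value. Thus an *MLE in* $\operatorname{ext}^+(\mathcal E)$ is defined as follows: among the members with positive likelihood, maximize first the number of observations in $Y$, and then the likelihood.

**Theorem 4:** A.s., for every $n\ge1$, the MLE in $\operatorname{ext}^+(\mathcal E)$ from $X_1,\dots,X_n$ exists and is unique. With $S=\{1,\dots,n\}$, it equals
$$\frac{|A(S)|}{n}\,\widehat R+\frac1n\sum_{i\in J(S)}\delta_{X_i},\tag{8}$$
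where $\widehat R$ is the MLE in $\operatorname{ext}(\mathcal E)$ from $X_{A(S)}$, and the first term is omitted if $A(S)=\emptyset$. In particular, it agrees with the MLE in $\operatorname{ext}(\mathcal E)$ whenever the latter exists.

*Proof:* Write $A=A(S)$ and $J=J(S)$. By Theorem 2 ii) and Corollary 1, the stray observations are distinct and $(F(S),X_J)$ is pyramidal. Hence (8) is a member with positive likelihood.

Let $P$ as in (7) have positive likelihood, so that $X_S\subseteq\operatorname{cl}(G)\cup Y$. If $A\ne\emptyset$, then $\bar X_A\in C\cap\operatorname{aff}(G\cup Y)=G$. By the dimension condition, no point of $X_A$ is in $Y$. Thus only stray observations can lie in $Y$, and their number there is largest exactly when $X_J\subseteq Y$.

In that case, the likelihood equals
$$w_0^{|A|}\prod_{i\in J}w_{X_i}\cdot\prod_{i\in A}\frac{dR}{d\mu}(X_i).$$
The factor involving the weights is uniquely maximized by those in (8). By Proposition 1, the last product is uniquely maximized by $R=\widehat R$ when $A\neq\emptyset$. □

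## VII. EXAMPLES

*Example 1:* Let $\mu$ be the image under $t\mapsto(t,t^2,\dots,t^d)$ of the Lebesgue measure on $[0,1]$ plus a unit mass at $0$. A hyperplane meets this curve in finitely many points. By (A2), the only nonempty proper face of $C$ is $\{0\}$. As $Q$ ranges over $\mathcal E$, the number $p=1-Q(\{0\})$ takes every value in $(0,1)$.

Let $n>d/2$. The number $N$ of nonzero observations is binomial with parameters $n,p$. There are three cases.

- If $N=0$, the mean is $0\in C$.
- If $1\le N\le k$, let $t_1,\dots,t_N$ be the first coordinates of the nonzero observations. The polynomial $t\prod_i(t-t_i)^2$ has degree at most $d$, is nonnegative on $[0,1]$, and vanishes on the sample. Hence the mean is a nonzero boundary point of $C$, and is not in $C$.
- If $N>k$, some nonzero observation is not stray, by Corollary 1. The face of the sample is then $C$, and no observation is stray.

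Therefore,
$$\varepsilon_n(Q)=\Pr\{1\le N\le k\}.$$
For $d=3,4$ and $p=1/n$, this equals $(1-1/n)^{n-1}$. One family thus attains the bound of Theorem 3 ii) at all sample sizes $n>d/2$.

For general $d$, choose $np=(k+1)/e$. Then $\Pr\{N=0\}\le e^{-(k+1)/e}$. Markov's inequality for $e^N$ gives
$$\Pr\{N\ge k+1\}\le e^{-(k+1)}e^{np(e-1)}=e^{-(k+1)/e}.$$
Since $k+1\ge d/2$, this completes the proof of Theorem 3.

*Example 2:* Let $\nu_m$ be the image of the uniform PM on $[0,1]$ under $t\mapsto(t,\dots,t^{2m})$. It vanishes on the hyperplanes of $\mathbb R^{2m}$, so its convex core is open. The mean of $N\ge1$ observations from $\nu_m$ is a.s. in that core if $N>m$, by Corollary 2. It is outside if $N\le m$, as the polynomial $\prod_i(t-t_i)^2$ shows.

Let $d\ge2$ and $s=\lfloor(d+1)/3\rfloor$. Put $m_1=\dots=m_s=1$, except that $m_1=2$ if $d+1\equiv2\pmod3$. Then
$$\sum_l(2m_l+1)\le d+1,\qquad\sum_lh_{m_l}=\kappa(d+1).$$
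Choose disjoint sets of $2m_l+1$ vertices of a $d$-simplex. In the flat spanned by the $l$th set, place an affine copy $Q_l$ of $\nu_{m_l}$. Let $Q=\sum_lp_lQ_l$ with positive weights.

By (A3), $\operatorname{cc}(Q)$ is the convex hull of the sets $\operatorname{cc}(Q_l)$. In a convex combination of one point from each flat, the weights and the points with positive weight are determined by the sum. Thus failure occurs whenever, for some $l$, the number of observations from $Q_l$ is between $1$ and $m_l$.

Let $T_{l,j}$ be the time of the $j$th observation from $Q_l$. Since $\frac1n\binom nj=\frac1j\binom{n-1}{j-1}$, for each $l$ we have
$$\frac{\varepsilon_n(Q)}n\ge\sum_{j=1}^{m_l}\frac1j\Pr\{T_{l,j}=n\}.\tag{9}$$

For small $\eta>0$, take $p_l=c\eta^{2l-2}$, with normalizing constant $c\in[\frac12,1]$. The intervals $I_l=[\eta^{3-2l},\eta^{1-2l})$ are disjoint. The union bound and Markov's inequality give
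$$\Pr\{T_{l,j}\notin I_l\}\le p_l\eta^{3-2l}+\frac{j}{p_l}\eta^{2l-1}\le(1+2j)\eta\le5\eta.$$
Summing (9) over $n\in I_l$ and then over $l$,
$$\sum_n\frac{\varepsilon_n(Q)}n\ge(1-5\eta)\,\kappa(d+1).$$
For $d=1$, we have $\kappa(2)=0$ and no example is needed. This completes the proof of Theorem 1.

*Remark 3:* In the cone example of [7], failure occurs when exactly one observation differs from the apex. If $p$ is the mass off the apex, this contributes $\sum_np(1-p)^{n-1}=1=\kappa(4)$. That example is therefore extremal in Theorem 1 for $d=3$. The continuous moment families are extremal for $d=2$ and $d=4$. In high dimensions they give only $h_{\lfloor d/2\rfloor}$, whereas the supremum grows linearly.

## VIII. MORE GENERAL CASES

### A. General Statistics

Let $\mu$ be a nonzero finite measure on any measurable space, and let $f$ be a measurable map into $\mathbb R^d$. The likelihood in the exponential family with statistic $f$ depends only on the mean of the $f(X_i)$. Its extension corresponds to that of the family based on the image of $\mu$ under $f$ [7, Section VIII-A]. Theorem 2, its corollaries, and the upper bounds on failure probabilities therefore apply.

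**Corollary 4:** Let $\mu$ be a nonzero finite absolutely continuous measure on a connected open subset of $\mathbb R^m$, and let $f$ be a real analytic map of this set into $\mathbb R^d$. In the full exponential family with statistic $f$, the ordinary MLE exists a.s. for every $n>d/2$.

*Proof:* An affine function of $f$ vanishes either identically or on a null set. Thus every hyperplane has zero or full image measure. By (A2), the convex core has no nonempty proper face, and Corollary 2 applies. □

### B. Other Estimates and Sampling Distributions

Let $\Lambda=\Lambda_C$, with convex conjugate $\Lambda^*$. The generalized MLE of [7] exists when the likelihood on $\mathcal E$ is bounded, that is, when the sample mean $a$ lies in $\operatorname{dom}(\Lambda^*)$. An MLE in the reverse information closure of $\mathcal E$ exists if $a\in C$, and only if $a\in\operatorname{dom}(\Lambda^*)$ [7, Corollary 12]. Both estimates therefore fail with probability at most $\varepsilon_n(Q)$.

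If $\Lambda$ is finite everywhere, then $\operatorname{dom}(\Lambda^*)=C$ [7, Proposition 1 iii)]. This is so in Examples 1 and 2, whose supports are bounded. Hence Theorems 1 and 3 hold for these two estimates as well, with the same constants.

Finally, suppose the sampling distribution $Q$ is merely dominated by $\mu$. Then $\operatorname{cc}(Q)\subseteq C$, so the MLE in $\operatorname{ext}(\mathcal E)$ fails with probability at most $\varepsilon_n(Q)$. The upper bounds on failure probabilities thus persist under such misspecification.

## APPENDIX

The following published results are used above. In (A1)–(A4), $\mu$ is a nonzero finite Borel measure on $\mathbb R^d$.

**(A1)** [6, Lemma 1] The closure of $\operatorname{cc}(\mu)$ is the smallest closed convex set carrying $\mu$.

**(A2)** [6, Theorem 1 and Lemma 3] The set $\operatorname{cc}(\mu)$ has at most countably many faces. Each nonempty face $F$ satisfies $\operatorname{cc}(\mu^{\operatorname{cl}(F)})=F$; in particular, $\mu(\operatorname{cl}(F))>0$.

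**(A3)** [6, Theorem 3] A point belongs to $\operatorname{cc}(\mu)$ if and only if it is the mean of a PM dominated by $\mu$.

**(A4)** [7, Lemma 4] The function $\vartheta\mapsto\langle\vartheta,a\rangle-\ln\int e^{\langle\vartheta,x\rangle}\mu(dx)$ attains a finite maximum if and only if $a\in\operatorname{ri}(\operatorname{cc}(\mu))$.

**(A5)** [19, Theorem 2.7] The faces of a polytope $\Pi$ that contain a given, possibly empty, face $\Psi$ form the face lattice of a polytope of dimension $\dim\Pi-\dim\Psi-1$.

**(A6)** [14], [19, Section 8.4] For each $m$ there is a constant $c_m$ such that an $m$-dimensional polytope with at most $N$ vertices has at most $c_mN^{\lfloor m/2\rfloor}$ faces.
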